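# LATTE: Adam Leaks the Raw Features in Black-Box Vertical Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The CAFE attack recovers private data in vertical federated learning (VFL) when the server sees the workers' parameters and gradients. The standard answer is to keep both private. For fully connected models trained by SGD, a rotation symmetry then hides the raw features even from a malicious server. We prove that this protection fails if the worker trains with Adam. Our attack, *leakage via Adam's trace in the embeddings* (LATTE), is run by a malicious server that sees one scalar embedding per example and has no auxiliary data. For fully connected networks of any depth and width with an activation such as tanh or GELU, it recovers every nondegenerate $N\times d$ feature table, up to the order of its columns. This holds at almost all weights, at every learning rate and at every batch size $K\ge2$. The attack takes $O(d\lceil N/K\rceil)$ rounds after a setup that is polynomial in the problem size and the logarithm of a condition number. We prove a counterpart for ReLU networks and give a countermeasure.

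## 1 Introduction

In VFL, several workers hold different features of the same subjects. Each worker passes its features through a *bottom model* and uploads the resulting embeddings. A server computes the loss and returns its gradient with respect to those embeddings.

Jin et al. [1] showed that a server that chooses the batch indices can undo gradient aggregation, even for large batches. Their attack, CAFE, assumes that the server knows the bottom model and receives its parameter gradients. VFL does not require this, and later work has set CAFE aside for that reason [2]. Its underlying question then remains: *does VFL leak the raw features when the bottom model is a black box?*

Existing theory suggests that it does not. If the first layer is fully connected and is trained by SGD, rotating the data and the weights together leaves every message unchanged [2, 3]. Fully connected bottom models have been recommended as a protection on this basis [2].

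We show that the answer depends on the optimizer. Adam [4] treats each parameter separately and nonlinearly, and a server can use this to move hidden parameters one at a time. Our contributions are as follows.

**C1)** We show that Adam reveals the per-example gradients of a private model through its outputs, for any locally smooth architecture (Theorems 1 and 2).

**C2)** We recover all raw features behind a fully connected network of any depth and width with an analytic activation. The data may be worst-case, and there may be many more examples than parameters (Theorem 3).

**C3)** We treat deep ReLU networks, including a polynomial bound on the logarithm of the condition number for random instances (Theorem 4).

**C4)** We observe that sharing Adam's second moment within each first-layer neuron restores the symmetry (Proposition 5).

Unlike the server of [1], ours may return false gradients. The impossibility result for SGD in [2] allows the same.

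## 2 Related Work

Gradient inversion was popularized by [5]. In [6], the input of a dense layer is obtained by dividing a weight gradient by a bias gradient. In [1], the inputs of the first dense layer are provably recovered when the model is frozen and the layer is wider than the dataset is large. Provable or exact batch recovery is developed in [7, 8, 9, 10]. The effect of the optimizer on reconstruction from trained weights is studied in [13]. All these works observe parameters or parameter gradients.

For private bottom models, the attack in [11] uses a malicious server with auxiliary data, and the attack in [12] fits a clone of the model. Neither has a recovery guarantee. In [3], binary features behind one linear layer are recovered by a search that is exponential in the number of features. The closest work is [2]. Correcting a remark in [3], it notes that the rotation symmetry fails for Adam, but it derives no attack from this. We know of no earlier efficient attack with a recovery guarantee for a private nonlinear bottom model.

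**Table 1: Feature recovery attacks in VFL.**

| Method | Bottom model | Server | Side information | Guarantee |
|---|---|---|---|---|
| CAFE [1] | known | curious | parameter gradients | inputs of first dense layer |
| Hijacking [11] | private | malicious | auxiliary data | none |
| UnSplit [12] | private | curious | architecture, image prior | none |
| Ye et al. [3] | private, linear | curious | features are binary | exponential search |
| LATTE | private, any depth | malicious | Adam's hyperparameters | all raw features |

**Borrowed ideas.** That adaptive optimizers replace the tangent kernel by a nonlinear operator is known [14]. Locating kinks by second differences comes from model extraction [15], where the attacker chooses the inputs. Our extend-and-prune search is in the style of [16], and our final division is that of [6].

## 3 LATTE: Leakage via Adam's Trace in the Embeddings

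### 3.1 Preliminaries

**VFL setting.** We attack one worker. It holds $x_1,\dots,x_N\in[0,1]^d$, the rows of a table $X$ with columns $X_1,\dots,X_d$. Its private model $f(\theta,x)$ has $P$ parameters. We take $f$ to be scalar, since the server can return zero on all other embedding coordinates. Write $F(\theta)=(f(\theta,x_n))_{n\le N}$. Its Jacobian $J(\theta)\in\mathbb R^{N\times P}$ has columns $J_p$ and rows $\nabla F_n$.

In round $t$, the server names $K$ indices, where $2\le K\le N$. It receives $F_n(\theta_t)$ for these indices and returns any $v_t\in\mathbb R^N$ supported on them. The worker computes $g_t=J(\theta_t)^\top v_t$ and applies Adam entrywise:

$$
m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad \nu_t=\beta_2\nu_{t-1}+(1-\beta_2)g_t^2,
$$

$$
\theta_{t+1}=\theta_t-\eta\,\frac{m_t/(1-\beta_1^t)}{\sqrt{\nu_t/(1-\beta_2^t)}+\epsilon}. \tag{1}
$$

It starts from $\theta_1=\theta^*$ and $m_0=\nu_0=0$. The constants $\eta,\epsilon>0$, $\beta_1\in[0,1)$ and $\beta_2\in(0,1)$ are arbitrary and known to the server. Put $\beta=\max(\beta_1,\beta_2)$.

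**Classes of parameters.** The server fixes a *reference set* $B$ of $\ell\ge2$ indices. Given an *anchor* $a\in B$, each parameter $p$ with $J_{ap}\ne0$ has a ratio vector and a weight,

$$
r_p=J_p/J_{ap}\in\mathbb R^N,\qquad w_p=|J_{ap}|^3 .
$$

Two such parameters are in the same *class* if their ratio vectors agree on $B$. A class $C$ has a weight, a column and a rate:

$$
w_C=\sum_{p\in C}w_p,\qquad c_C=w_C^{-2/3}\sum_{p\in C}w_pr_p,\qquad \chi_C=\tfrac13\langle\nabla F_a,\nabla\log w_C\rangle .
$$

If $C=\{p\}$, then $c_C=\operatorname{sign}(J_{ap})J_p$, and $\chi_C$ is the logarithmic derivative of $J_{ap}$ along $\nabla F_a$.

**Condition number.** The instance is *$\Lambda$-regular* if two conditions hold on the ball of radius $1/\Lambda$ around $\theta^*$.

1. $F$ is $C^3$, and its partial derivatives of orders one to three are bounded by $\Lambda$.
2. For all $a,b\in B$ and $n\le N$, each quantity
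$$
J_{ap},\qquad r_{bp}-r_{bq},\qquad c_{C,n},\qquad \chi_C-\chi_{C'} \tag{2}
$$
either vanishes identically or has absolute value at least $1/\Lambda$ throughout.

If $F$ is real-analytic on an open set of full measure, almost every $\theta^*$ is $\Lambda$-regular for some finite $\Lambda$. To see this, take the four families in (2) in order and use the fact that a nonzero analytic function has a null zero set.

The server is given any valid $\Lambda$. Enlarging it, we assume that $\Lambda$ is at least $2$, $N$, $P$, $\eta^{\pm1}$, $\epsilon^{\pm1}$, $(1-\beta)^{-1}$ and $\beta_2^{-\ell}$. In particular, $\ell\le\log\Lambda/(1-\beta)$. We write $O_\Lambda(z)$ for a quantity of norm at most $\Lambda^{O(1)}z$, with an absolute exponent. The attack uses the scales

$$
\alpha=\Lambda^{-A},\qquad \xi=\alpha^4,\qquad \lambda=\xi^6,\qquad \mu=\lambda^{3/2},
$$

where $A$ is a sufficiently large absolute constant. Theorems 1–4 allow an arbitrary error of up to $\lambda^3$ in each received embedding, so $O(\log\Lambda)$ bits after the binary point suffice.

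### 3.2 Why is black-box leakage difficult?

The server sees an unknown function of unknown inputs, and every message it sends changes that function. To first order, the outputs respond only through $JJ^\top$, which does not identify the columns of $J$.

For small messages, however, Adam's step is proportional to

$$
\frac{m}{\sqrt\nu+\epsilon}=\frac m\epsilon-\frac{m\sqrt\nu}{\epsilon^2}+\cdots .
$$

The second term has a kink wherever the gradient of a single parameter vanishes. We must separate this term from the curvature of the network, resolve it into parameters using batches of size two, and decide which of these unlabeled parameters lie in the first layer.

### 3.3 LATTE implementation

**Prerequisite.** The server chooses vectors $u_t\in\mathbb R^N$, with $u_0=0$, and sends

$$
v_t=(u_t-\beta_1u_{t-1})/(1-\beta_1).
$$

If $J$ were constant, this would give $m_t=J^\top u_t$. We use three operations.

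- A *pause* is at least $6\log(1/\lambda)/(1-\beta)$ rounds of zero messages. In our attack it leaves the worker *at rest*, meaning that $\|m_t\|_\infty$, $\|\sqrt{\nu_t}\|_\infty$ and $\beta^t$ are at most $\lambda^3$. Embeddings are *read* during further zero rounds.
- A *push* by $z$ is the two rounds $u=ze_a,\ 0$.
- *Priming* with $q_1,\dots,q_k$ is the rounds $u=\kappa_iq_i,\ -\kappa_iq_i,\ 0$ for $i=1,\dots,k$, where
$$
\kappa_i=\lambda(1-\beta_1)\Big[(1-\beta_2)\beta_2^{3(k-i)+1}\big(\beta_2^2+\beta_2(1+\beta_1)^2+\beta_1^2\big)\Big]^{-1/2}. \tag{3}
$$

We require $k\le\ell$ and $\|q_i\|_\infty\le\Lambda^4$, and each $q_i$ has at most two nonzero entries. Every message therefore fits in a batch. Priming loads the second moment while returning the parameters and the momentum almost to where they were.

**Step I: Query the second moment.**

> **Algorithm 1 (one query).**
> 1. Read the embeddings $y_0$.
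> 2. Prime and pause. Read $y_1$.
> 3. Prime, push by $\mu$, and pause.
> 4. Push by $-\mu$ and pause. Read $y_2$.
> 5. Return $\frac{\epsilon^2}{\eta\lambda\mu}(y_2-2y_1+y_0)$.

**Theorem 1.** *Let the instance be $\Lambda$-regular, and let the worker be at rest at a point $\theta$ within $1/(2\Lambda)$ of $\theta^*$. On the examples read, Algorithm 1 returns*

$$
\sum_{p=1}^P J_p\,J_{ap}\Big(\sum_{i=1}^k\langle q_i,J_p\rangle^2\Big)^{1/2}+O_\Lambda(\sqrt\lambda),\qquad J=J(\theta). \tag{4}
$$

*It leaves the worker at rest at $\theta+O_\Lambda(\lambda^2)$. If $n$ examples are read, it takes $3\lceil n/K\rceil+O(\log\Lambda/(1-\beta))$ rounds.*

Line 2 is a control experiment that cancels the curvature. The proof is in Appendix A.

**Step II: Recover the per-example gradients.** Choose $B'\subseteq B\setminus\{a\}$, $\tau\in\mathbb R^{B'}$ and $s\ge0$. Prime with $se_a$ and the vectors $e_b-\tau_be_a$ for $b\in B'$. The sum in (4) becomes

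$$
E(\tau,s)=\sum_{p:\,J_{ap}\neq0}w_p\,r_p\sqrt{s^2+\sum_{b\in B'}(r_{bp}-\tau_b)^2}. \tag{5}
$$

The server can thus measure weighted distances from a point of its choice to the hidden ratio vectors. These vectors are the singularities of (5).

**Theorem 2.** *For any $\Lambda$-regular instance and any anchor, $O(\ell P(P+\log\Lambda))$ queries reading only $B$ list all the classes. They give $w_C$ and the restriction of $c_C$ to $B$ with error $O_\Lambda(\sqrt\xi)$. For $\ell=2$, $O(P\log\Lambda)$ queries suffice. Two further queries give any one $c_C$ on any chosen examples, with the same error.*

The proof is in Appendix B. Suppose, for example, that the nonzero columns of $J$ are pairwise nonparallel. Taking $B=\{1,\dots,N\}$ and trying every anchor then recovers all of them, up to order and sign, whatever the architecture.

**Step III: Recover the data.** Now let $f$ be a fully connected network with biases, $L\ge1$ layers, activation $\sigma$ and a linear output neuron. The column of a first-layer weight is the column of the corresponding bias, multiplied entrywise by a feature. This ratio stays fixed when the model moves. We prove that no other pair of parameters has a fixed ratio unless both enter the same first-layer neuron.

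> **Algorithm 2 (LATTE).** Pause. Then, for each anchor $a\in B$:
> 1. Run Step II. Push by $-\alpha\epsilon/\eta$, pause, and run Step II again.
> 2. Estimate $\chi_C$ by the change in $\log w_C$ divided by $3\alpha$. Group the classes of equal rate.
> 3. Pick a group with at least two classes, or go to the next anchor if there is none. Let $C_0$ be its class with the largest $\sum_{b\in B}|c_{C,b}|$.
> 4. For each other class $C$ of this group whose column vanishes at all earlier anchors, obtain $c_C$ and $c_{C_0}$ on all examples. Output their entrywise ratio $c_C/c_{C_0}$.

Call $X$ *nondegenerate on $B$* if no two of $\mathbf 1,X_1,\dots,X_d$ are proportional on $B$, and every feature is nonzero at two distinct points $x_b$ with $b\in B$. The server may always choose $B=\{1,\dots,N\}$. For almost every table, any two examples suffice.

**Theorem 3 (main result).** *Let $\sigma$ be real-analytic on $\mathbb R$, and neither affine nor of the form $c_1e^{c_2z}$. Let the depth and widths be arbitrary, and let $X$ be any table that is nondegenerate on $B$. Almost every $\theta^*$ is $\Lambda$-regular for some finite $\Lambda$. Given any such $\Lambda$, LATTE outputs $X_1,\dots,X_d$ in some order, with entrywise error at most $1/\Lambda$. It uses at most*

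$$
12\,d\,\Big\lceil\frac NK\Big\rceil+O\!\left(\frac{\ell^2P\,(P+\log\Lambda)\log\Lambda}{1-\beta}\right)
$$

*rounds, and time polynomial in $N$, $P$, $(1-\beta)^{-1}$ and $\log\Lambda$.*

The proof is in Appendix C. The theorem covers tanh, sigmoid, softplus, GELU and SiLU, and the server need not know which is used. Since $\Lambda$ can be enlarged, the cost grows only polylogarithmically with the accuracy. The table has $Nd$ entries and a round returns $K$ numbers, so the first term matches the dimension count up to a constant.

For ReLU networks, call a neuron *live* at $x$ if the derivative of $f(\theta^*,x)$ with respect to its pre-activation is nonzero. Let $d_l$ be the width of layer $l$.

**Theorem 4.** *Let $\sigma$ be the ReLU, $L\ge2$ and $B=\{a,b\}$.*

*(i) For almost every $(\theta^*,x_a,x_b)$, the following holds. Suppose that $L=2$, or that $x_a$ and $x_b$ have different activation patterns in the second hidden layer. Then a variant of LATTE recovers every $x_n$ for which some first-layer neuron is live at each of $x_a,x_b,x_n$. The error is at most $1/\Lambda$, up to one common ordering of the features. The number of rounds is*

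$$
O\big((d+d_1)\lceil N/K\rceil+P\log^2\Lambda/(1-\beta)\big).
$$

*(ii) If the entries of $\theta^*$ are independent with symmetric densities, such a neuron exists for every $n$, except with probability at most $N\sum_{l<L}(7/8)^{d_l}$.*

*(iii) Suppose that all entries of $\theta^*$ and $X$ are independent, are bounded by $1$ in absolute value, and have densities at most $\rho$. With probability at least $1-\gamma$, the two regularity conditions hold with $\log\Lambda=O\big(L(P+\log(N\rho/\gamma))\big)$.*

The variant and the proof are in Appendix D.

### 3.4 Defense strategy: Sharing the second moment

The worker can average Adam's second moment over the $d$ incoming weights of each first-layer neuron. Block averaging of this kind was proposed in [17] to save memory. The SGD argument of [2, 3] extends to it.

**Proposition 5.** *Suppose the worker uses this optimizer. Let the initial first-layer matrix $W$ have i.i.d. centered Gaussian entries, independent of the other parameters. For every server strategy, the law of the transcript depends on $X$ only through $XX^\top$.*

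*Proof.* Replace $x_n$ by $Qx_n$ and $W$ by $WQ^\top$, where $Q$ is orthogonal. We argue by induction on the rounds. All pre-activations and messages are unchanged. The gradient and momentum of each first-layer weight vector are multiplied by $Q$. The averaged second moment depends only on the norms of these gradients, so the update of that weight vector is also multiplied by $Q$. All other updates are unchanged. Finally, $WQ^\top$ has the law of $W$, and two tables with the same Gram matrix differ by such a $Q$. ∎

This is not differential privacy. The Gram matrix may still help an attacker who has prior knowledge.

## 4 Scope of the Guarantees

**(i) Noise on the embeddings.** A worker at rest moves by $O_\Lambda(\lambda^3)$ in total, however long the server reads. Independent zero-mean noise of variance at most $V$ on the embeddings can therefore be averaged out. By Chebyshev's inequality, $(1+V)\Lambda^{O(1)}/\gamma$ repetitions of each reading suffice with probability $1-\gamma$.

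**(ii) Batch size and learning rate.** Both are discussed as defenses in [1]. Here larger batches only speed up the reading, and the learning rate enters only through $\log\Lambda$.

**(iii) What is not proved.** We report no experiments. The analysis assumes that the worker executes (1) exactly, without weight decay, dropout or a learning-rate schedule. The exponents are not optimized, and we make no claim about standard floating-point arithmetic. The attack also interrupts training, which a worker could notice.

## 5 Conclusions

Hiding the bottom model does not by itself remove the data leakage found in [1]. The same fully connected network that reveals at most a Gram matrix under SGD reveals its raw features under Adam. A privacy argument for VFL must therefore take the worker's optimizer into account. We leave open whether an honest-but-curious server can achieve the same recovery efficiently.

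---

# Supplementary Material

## A Proof of Theorem 1

**Lemma A.** *Start at rest at $\theta$, as in Theorem 1, and let $\mu\le z\le\alpha$. Suppose that at most $\Lambda^{O(1)}$ of the vectors $u_t$ are nonzero and that each is $O_\Lambda(z)$. With $J=J(\theta)$, at all times*

$$
g_t=J^\top v_t+O_\Lambda(z^2),\qquad m_t=J^\top u_t+O_\Lambda(z^2),\qquad \sqrt{\nu_t}=O_\Lambda(z),
$$

$$
\theta_{t+1}=\theta-\frac\eta\epsilon J^\top\sum_{i\le t}u_i+O_\Lambda(z^2).
$$

*Proof.* While $\theta_t$ stays in the regularity ball, $\sum_t\|g_t\|=O_\Lambda(z)$. The momentum recursion gives

$$
\sum_t\|m_t\|\le\sum_t\|g_t\|+O_\Lambda(\lambda^3),
$$

and each step has norm at most $2\eta\|m_t\|/\epsilon$. The path therefore has length $O_\Lambda(z)$, and by induction it never leaves the ball.

It follows that $\sum_t\|g_t-J^\top v_t\|=O_\Lambda(z^2)$. The momentum recursion is linear and maps $J^\top v_t$ to $J^\top u_t$. Since $\lambda^3\le z^2$, we obtain $\sum_t\|m_t-J^\top u_t\|=O_\Lambda(z^2)$.

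Also $\sqrt{\nu_t}=O_\Lambda(z)$, so replacing every denominator by $\epsilon$ costs $O_\Lambda(z^2)$ in total. The bias corrections multiply each coordinate of each step by $1+O(\lambda^3)$. They cost $O_\Lambda(\lambda^3)$ in total, and we omit them below. ∎

Let $\Delta_0,\Delta_1,\Delta_2$ be the displacements of the parameters during lines 2, 3 and 4 of Algorithm 1. Since $\beta_2^{-\ell}\le\Lambda$, we have $\kappa_i=O_\Lambda(\lambda)$. Lemma A, applied to the whole query with $z=\lambda$, gives

$$
\Delta_0=O_\Lambda(\lambda^2),\qquad \Delta_1=O_\Lambda(\mu),\qquad \Delta_0+\Delta_1+\Delta_2=O_\Lambda(\lambda^2). \tag{6}
$$

Now apply it to line 4 alone, with $z=\mu$. That line starts at $\theta+O_\Lambda(\mu)$, and $\mu^2=\lambda^3$. Hence

$$
\Delta_2=\frac{\eta\mu}{\epsilon}\nabla F_a(\theta)+O_\Lambda(\lambda^3). \tag{7}
$$

We next compare lines 2 and 3, numbering the rounds from the start of each.

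*The priming rounds $t\le3k$.* By Lemma A, the parameters in the two runs differ by $O_\Lambda(\lambda^2)$. The messages are equal and of size $O_\Lambda(\lambda)$. So the gradients, and hence the momenta, differ by $O_\Lambda(\lambda^3)$. The same holds for $\sqrt{\nu_{t,p}}$, which is a weighted Euclidean norm of $(\sqrt{\nu_{0,p}},g_{1,p},\dots,g_{t,p})$. The displacements during priming therefore differ by $O_\Lambda(\lambda^3)$.

*The leftover momentum.* In both runs, $m_{3k}=O_\Lambda(\lambda^2)$ and $\theta_{3k+1}=\theta+O_\Lambda(\lambda^2)$. For $t>3k$, split $m_t$ into $\beta_1^{t-3k}m_{3k}$ and the part due to the push. Every denominator is $\epsilon+O_\Lambda(\lambda)$, so the first part contributes

$$
-\frac{\eta\beta_1}{\epsilon(1-\beta_1)}\,m_{3k}+O_\Lambda(\lambda^3)
$$

to the displacement. This also agrees in the two runs up to $O_\Lambda(\lambda^3)$.

*The push.* This occurs only in line 3. Its part of the momentum in round $3k+1$ is $\mu\nabla F_a(\theta)+O_\Lambda(\lambda^3)$. In round $3k+2$ it is

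$$
\beta_1\mu\big(\nabla F_a(\theta_{3k+1})-\nabla F_a(\theta_{3k+2})\big)=O_\Lambda(\mu^2),
$$

and it then decays geometrically. Only round $3k+1$ contributes more than $O_\Lambda(\lambda^3)$.

The three messages of the $i$th priming block are $\kappa_iq_i/(1-\beta_1)$ multiplied by $1$, $-(1+\beta_1)$ and $\beta_1$. Round $t$ has weight $(1-\beta_2)\beta_2^{3k+1-t}$ in $\nu_{3k+1}$. By (3), Lemma A and the triangle inequality,

$$
\sqrt{\nu_{3k+1,p}}=\lambda R_p+O_\Lambda(\mu),\qquad R_p:=\Big(\sum_i\langle q_i,J_p\rangle^2\Big)^{1/2}.
$$

Combining the three parts,

$$
(\Delta_1-\Delta_0)_p=-\eta\mu J_{ap}\Big(\frac1\epsilon-\frac{\lambda R_p}{\epsilon^2}\Big)+O_\Lambda(\lambda^3).
$$

Adding (7) gives

$$
(\Delta_1+\Delta_2-\Delta_0)_p=\frac{\eta\lambda\mu}{\epsilon^2}J_{ap}R_p+O_\Lambda(\lambda^3).
$$

By (6), all three readings are taken within $O_\Lambda(\lambda^2)$ of $\theta$. The parameters move by $O_\Lambda(\lambda^3)$ during each reading. Taylor's theorem gives

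$$
y_2-2y_1+y_0=J(\Delta_1+\Delta_2-\Delta_0)+O_\Lambda(\lambda^3),
$$

including the reading errors. Since $\lambda\mu=\lambda^{5/2}$, this proves (4). The final position is given by (6). The round count follows from $k\le\ell\le\log\Lambda/(1-\beta)$. ∎

## B Proof of Theorem 2

Each query moves the parameters by $O_\Lambda(\lambda^2)$, and the sum in (4) is $O_\Lambda(1)$-Lipschitz in $\theta$. All queries below can therefore be treated as evaluations of (5) at one fixed $\theta$, with error at most $\xi^2$. Regularity gives $|r_{np}|\le\Lambda^2$ and $\Lambda^{-3}\le w_p\le\Lambda^3$.

**Finding the ratios at one example.** Take $B'=\{b\}$ and $s=0$. Coordinate $a$ of (5) is $\varphi(\tau)=\sum_pw_p|r_{bp}-\tau|$, and

$$
\varphi(\tau+2\omega)-2\varphi(\tau)+\varphi(\tau-2\omega)=2\sum_pw_p\big(2\omega-|r_{bp}-\tau|\big)_+ . \tag{8}
$$

This is at least $2\omega\Lambda^{-3}$ if $[\tau-\omega,\tau+\omega]$ contains a ratio. It is zero if no ratio is at distance less than $2\omega$ from $\tau$.

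Start from $[-\Lambda^2,\Lambda^2]$ and repeatedly halve all retained intervals. Retain $[\tau-\omega,\tau+\omega]$ when the estimate of (8) exceeds $\omega\Lambda^{-3}$. Stop when $\xi/4<\omega\le\xi/2$.

The estimation error is at most $4\xi^2<\omega\Lambda^{-3}$. Thus no ratio is lost, and at most $2P$ intervals are retained at each level. Every final center is within $\xi$ of a ratio. Distinct ratios are at least $1/\Lambda$ apart, so we can keep one center for each. This takes $O(P\log\Lambda)$ queries for each $b$.

**Joining the examples.** Let each $\tau_b$, for $b\in B'$, be one of these centers. Say that $p$ *matches* $\tau$ if $|r_{bp}-\tau_b|\le\xi$ for all $b\in B'$. Let $D_p$ be the distance from $(r_{bp})_{b\in B'}$ to $\tau$. Then $D_p\le\sqrt\ell\,\xi$ if $p$ matches, and $D_p\ge1/(2\Lambda)$ otherwise. We have

$$
\max\Big(0,1-\frac Ds\Big)\le\frac{\sqrt{s^2+D^2}-D}{s}\le\min\Big(1,\frac s{2D}\Big).
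$$

With $s=\sqrt\xi$, two queries therefore give

$$
\frac{E(\tau,s)-E(\tau,0)}{s}=\sum_{p\text{ matches }\tau}w_pr_p+O_\Lambda(\sqrt\xi). \tag{9}
$$

Coordinate $a$ of this sum is zero if nothing matches and is at least $\Lambda^{-3}$ otherwise. So the server can test whether $\tau$ has a match.

Add the examples of $B\setminus\{a\}$ to $B'$ one at a time. Extend each surviving $\tau$ by each center for the new example, and keep the extensions that have a match. At most $P$ survive, so each stage needs at most $P^2$ tests, and the first needs at most $P$.

The final survivors correspond to the classes. For a class $C$, coordinate $a$ of (9) gives $w_C$, and normalizing gives $c_C$ on any examples read. ∎

## C Proof of Theorem 3

A *node* is the constant $1$, an input coordinate or a hidden neuron. Let $h_o$ be the value of node $o$. For a neuron $i$, let $z_i$ be its pre-activation and put $\delta_i=\partial f/\partial z_i$. A parameter is an edge $p=(o,i)$, and

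$$
\partial_pf=h_o\delta_i .
$$

We write $(j,i)$ for the edge from input coordinate $j$ and $(0,i)$ for a bias.

Fix an open interval $I$ on which $\sigma$ and $\sigma'$ have no zeros. On $I$, the function $\sigma$ is injective. By analyticity and our hypothesis, neither $\sigma'$ nor $\sigma'/\sigma$ is constant there.

### C.1 Every class is a single parameter

For $x_a\neq x_b$, write $[y]=y(x_b)/y(x_a)$. We use the following *path configurations* of the parameters.

Choose an input coordinate on which $x_a$ and $x_b$ differ, and a path from it to the output. Set all weights off the path to zero, and choose all biases off the path in $I$. For each hidden neuron on the path, prescribe any two distinct points of $I$ as its pre-activations at $x_a$ and $x_b$. Its predecessor takes different values at the two inputs, so a nonzero weight and a bias realize this pair. Set the last weight to $1$.

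All hidden values are then nonzero, as are all $\delta$'s on the path. In particular, at any fixed input, no $\delta_i$ and no hidden $h_o$ vanishes identically in $\theta$.

**Lemma C.1.** *Let $p\ne q$ satisfy $J_{ap}\not\equiv0$ and $J_{aq}\not\equiv0$. Then $r_{bp}\not\equiv r_{bq}$ for some $b\in B$.*

*Proof.* Write $p=(o,i)$ and $q=(o',i')$, with $i$ in a layer no higher than that of $i'$. If $i=i'$ is in the first layer, the claim holds because no two of $\mathbf 1,X_1,\dots,X_d$ are proportional on $B$.

Otherwise, nondegeneracy provides $b\in B$ with $x_b\neq x_a$ and $J_{bp}\not\equiv0$. If $J_{bq}\equiv0$, we are done. So assume that $J_{bq}\not\equiv0$.

*Case 1: $i=i'$.* One of the two sources, say $o$, is hidden. Take a path through $o$ and $i$. Then $[h_{o'}]=1$, so $r_{bp}/r_{bq}=[h_o]\ne1$.

*Case 2: $i\neq i'$.* If $i'$ is in a higher layer, take a path through both neurons, and let $k^*$ be the predecessor of $i'$ on it. If they are in the same layer, take a path through $i$ and put $k^*=i$. In the latter case, add a unit weight from $i'$ to the successor of $i$, and absorb the resulting constant in that successor's bias. In both cases

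$$
\frac{r_{bp}}{r_{bq}}=\frac{[h_o]}{[h_{o'}]}\prod_k[\sigma'(z_k)],
$$

where $k$ runs along the path from $i$ to $k^*$. The pair prescribed at $k^*$ enters only through $[\sigma'(z_{k^*})]$, or through $[(\sigma'/\sigma)(z_{k^*})]$ if $o'=k^*$. This factor is not constant as the pair varies. Hence the ratio is not identically $1$. ∎

### C.2 Equal rates identify the first layer

Fix the input $x_a$, and let a dot denote the derivative along $\dot\theta=\nabla F_a$.

**Lemma C.2.** *Let $p,q$ be as in Lemma C.1. Then $\dot J_{ap}J_{aq}-J_{ap}\dot J_{aq}\equiv0$ if and only if $p$ and $q$ enter the same first-layer neuron.*

*Proof.* If they do, $J_{ap}/J_{aq}$ does not depend on $\theta$. Otherwise, keep the notation above and fix $z_0\in I$. In each case below we specify the weights, and then choose the biases so that every hidden pre-activation equals $z_0$.

*Case 1: $i=i'$, with $o$ hidden.* The expression equals $\delta_i^2(\dot h_oh_{o'}-h_o\dot h_{o'})$. Set all weights entering the layer of $o$ to zero. If $o'$ is hidden, also set the weights leaving $o'$ to zero. Set all other weights to $1$.

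Let $\mathbf h$ be the vector of values in the layer below $o$. Then

$$
\dot h_o=\sigma'(z_0)\,\delta_o\,(1+\|\mathbf h\|^2)\ne0,\qquad \dot h_{o'}=0 .
$$

Since $\delta_i\neq0$ and $h_{o'}\neq0$, the expression is nonzero.

*Case 2: $i\neq i'$.* Here $i$ is hidden. Set the weights leaving $i$ to zero and all other weights to $1$. Then $\delta_i=0$, so $J_{ap}=0$. For every other neuron in the layer of $i$ or above, $\delta$ is a positive integer times a power of $\sigma'(z_0)$. Thus $J_{aq}\ne0$.

Now $\delta_i=\sigma'(z_i)\sum_kW_{ki}\delta_k$ and $\dot W_{ki}=h_i\delta_k$, where $k$ ranges over the next layer. Therefore

$$
\dot J_{ap}=h_o\,\sigma'(z_0)\,\sigma(z_0)\sum_k\delta_k^2\ne0 . \qquad ∎
$$

### C.3 Correctness of Algorithm 2

Since $F$ is analytic, almost every $\theta^*$ is regular. Moreover, an analytic identity that holds on the regularity ball holds everywhere. The two lemmas therefore imply the following on that ball:

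- All classes are singletons, and all $\delta_i(x_n)$ are nonzero.
- The groups with at least two classes are exactly the sets $\{(0,i)\}\cup\{(j,i):x_{aj}\ne0\}$ of size at least two, for first-layer neurons $i$.

*Grouping.* By Lemma A, the push in line 1 moves $\theta$ by $\alpha\nabla F_a+O_\Lambda(\alpha^2)$. There are $\ell$ such pushes, so the whole attack stays within $1/(2\Lambda)$ of $\theta^*$. The ratio vectors move by $O_\Lambda(\alpha)$, while different classes are $1/\Lambda$ apart on $B$. The classes from the two runs can thus be matched. Each rate is estimated with error

$$
O_\Lambda(\alpha+\sqrt\xi/\alpha)=O_\Lambda(\alpha).
$$

Distinct rates are at least $1/\Lambda$ apart, so grouping with threshold $1/(2\Lambda)$ is exact.

*Finding the bias.* Within a group $x_{aj}>0$, so

$$
c_{(j,i),n}=x_{nj}\,c_{(0,i),n}\qquad\text{for all }n. \tag{10}
$$

Regularity gives $x_{aj}=J_{a,(j,i)}/J_{a,(0,i)}\ge\Lambda^{-2}$. The two parameters are in different classes, so for some $b\in B$,

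$$
|r_{b,(0,i)}|\,|x_{aj}-x_{bj}|/x_{aj}\ge1/\Lambda .
$$

Hence $|x_{aj}-x_{bj}|\ge\Lambda^{-5}$, and one of these two entries is at most $1-\Lambda^{-5}$. All entries lie in $[0,1]$, so (10) shows that the bias wins line 3 by a margin of at least $\Lambda^{-6}$.

*Output.* By regularity, the vanishing test in line 4 is exact with threshold $1/(2\Lambda)$. Each feature is therefore output once, at the first anchor where it is nonzero. The denominators have absolute value at least $1/\Lambda$. By (10), the error is $O_\Lambda(\sqrt\xi)\le1/\Lambda$.

*Cost.* Each feature takes four queries that read all examples, giving $12d\lceil N/K\rceil$ reading rounds. The remaining rounds are dominated by the bound for the $2\ell$ runs of Step II. The server's computations need only $O(\log\Lambda)$ bits of precision. ∎

## D Proof of Theorem 4

### D.1 Part (i)

We use the single anchor $a$ and make two changes to Step II. The output bias has the known column $\mathbf 1$, so we subtract its term from every answer (4). This parameter is left out of all classes, including in the definition of regularity. We also discard the class whose ratio at $b$ is zero.

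Almost everywhere, no pre-activation vanishes. The activation patterns are then locally constant, and the ratios and rates are locally rational in $(\theta,x_a,x_b)$. Outside a null set, any equality between them is therefore an identity of rational functions. We may assume that some first-layer neuron is live at both $x_a$ and $x_b$, since otherwise nothing is claimed. Every hidden layer then has an active neuron at each of the two inputs.

**Members of a class have the same source.** With the patterns fixed, the $\delta$'s depend only on the weights. If $(o,i)$ and $(o',i')$ are in one class, $h_o(x_b)/h_{o'}(x_b)$ is thus independent of $x_b$.

Suppose that $o\ne o'$. This is impossible if neither is hidden. Otherwise we may assume that $o$ is hidden and is in a layer no lower than that of $o'$. Differentiating in the bias of $o$ shows that $1/h_{o'}(x_b)$ is independent of $x_b$, and hence so is $h_o(x_b)$. This is false, because an active path joins the input to $o$.

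Each class therefore has the form $\{o\}\times U$, where $U$ is a maximal set of neurons fed by $o$ with a common nonzero value of $[\delta_i]$.

**First-layer biases do not merge with higher biases.** For $L=2$, no higher bias remains. For $L\ge3$, the second-layer vectors $\delta^2(x_a)$ and $\delta^2(x_b)$ are nonzero and have different supports. For a first-layer neuron $i$, the ratio $[\delta_i]$ is then a quotient of two nonproportional linear forms in the weights leaving $i$. No other $\delta$ depends on those weights, so $U=\{i\}$.

In both cases, the first-layer neurons live at $x_a$ and $x_b$ are partitioned into sets $U$ such that $\{j\}\times U$ is a class for each $j=0,\dots,d$. These $d+1$ classes have the same rate, because their weights are proportional as functions of $\theta$.

**No other rates coincide.** Restrict to the neurons active at $x_a$, which form an affine network. Differentiating along $\nabla F_a$ gives

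$$
\dot h^l=(1+\|h^{l-1}\|^2)\delta^l+W^l\dot h^{l-1},\qquad
\dot\delta^l=\|\delta^{l+1}\|^2h^l+(W^{l+1})^\top\dot\delta^{l+1},
$$

with $h^0=x_a$, $\dot h^0=0$ and $\dot\delta^L=0$. Moreover,

$$
\chi_{\{o\}\times U}=\frac{\dot h_o}{h_o}+\sum_{i\in U}\frac{|\delta_i|^3}{\sum_{k\in U}|\delta_k|^3}\cdot\frac{\dot\delta_i}{\delta_i}. \tag{11}
$$

Regard these expressions as functions of the hidden values $h$, which we use as coordinates in place of the biases, with the weights fixed. The map from $h$ to the hidden $\dot\delta$'s is linear, block triangular and invertible. The second term of (11) is therefore linear in $h$ and determines the hidden members of $U$. It thus determines $U$, because the output neuron can occur only alone.

The first term of (11) is zero if $o$ is not hidden. If $o$ is hidden, $\dot h_o$ is a polynomial in the values of the lower layers. It is nonzero, because its only term involving the preceding layer is $\delta_o(1+\|h^{l-1}\|^2)$. So the first term has a pole exactly along $h_o=0$.

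If $\{o\}\times U$ and $\{o'\}\times U'$ have equal rates, either $o=o'$ or neither source is hidden. In both cases the first terms agree, and hence $U=U'$. For distinct classes, one of the sources is then an input coordinate, so $U$ lies in the first layer.

**Recovery.** The groups with at least two classes are thus exactly the first-layer groups. They and their bias classes are found as in Appendix C.3. The definition of $c_C$ gives

$$
c_{\{j\}\times U,\,n}=x_{nj}\,c_{\{0\}\times U,\,n},\qquad
c_{\{0\}\times U,\,n}\ \propto\ \sum_{i\in U}\delta_i(x_n)\,\delta_i(x_a)\,|\delta_i(x_a)| .
$$

The sum is nonzero if some $i\in U$ is live at $x_n$. Indeed, it has one term if $L\ge3$, and its terms are nonnegative if $L=2$.

The server reads the bias column of every group and assigns each example to a group whose bias column is nonzero there, if one exists. It reads the other $d$ columns of each group on the assigned examples and divides. It orders the features by $x_{bj}/x_{aj}$. These values do not depend on the group, and regularity separates them by at least $\Lambda^{-3}$.

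The readings take $O((d+d_1)\lceil N/K\rceil+dd_1)$ rounds, where $dd_1\le P$. There are $O(P\log\Lambda)$ queries in all. This proves (i).

### D.2 Part (ii)

Harris's inequality [18] states that increasing events of independent variables are positively correlated. The inputs are nonnegative, so the event that a given first-layer neuron is active at a given input is increasing in its parameters. It has probability $1/2$. Each first-layer neuron is therefore active at all of $x_a,x_b,x_n$ with probability at least $1/8$, independently of the others.

Given the lower layers, layer $l\ge2$ has no active neuron at $x_n$ with probability $2^{-d_l}$. An active neuron with an active path to the output is almost surely live. A union bound over examples and layers proves (ii).

### D.3 Part (iii)

Let $Q$ be a nonzero integer polynomial of degree at most $k$ in independent variables with densities at most $\rho$. For $0<t\le1$,

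$$
\Pr\big(|Q|<t^k\big)\le2k\rho t. \tag{12}
$$

To prove this, condition on all variables but the first and factor $Q$ in that variable. Each linear factor has modulus at least $t$, except with probability at most $2\rho t$. Repeat with the leading coefficient. The process ends at a nonzero integer after at most $k$ factors.

Now fix the activation patterns at $x_a,x_b,x_n$, the signs of the anchor's Jacobian row, and the parameters or sets of parameters appearing in (2). Including the choice of $n$, there are $N2^{O(P)}$ possibilities. Replace $c_C$ by $w_C^{2/3}c_C$. Each quantity in (2), and each pre-activation, is then a quotient of integer polynomials of degree $O(L)$. The absolute values of their coefficients sum to $P^{O(L)}$.

Apply (12) to all of these polynomials that are nonzero, with $t=\gamma/(N\rho\,2^{O(P)})$. With probability at least $1-\gamma$, each has modulus at least $t^{O(L)}$ at $(\theta^*,X)$. Within distance one of $\theta^*$, these polynomials and their derivatives of order at most three are bounded by $P^{O(L)}$. The activation patterns and the lower bounds therefore persist on a ball of radius $t^{O(L)}$. Both regularity conditions hold with $\Lambda=t^{-O(L)}$, which proves (iii). ∎
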